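# A Detailed-Balance Dichotomy for Worst-Case Generalization of Decentralized Federated Learning over Noisy Channels in the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel noise is often credited with regularizing Decentralized Federated Learning (DFL). We determine the networks on which this protection lasts, in the small-step diffusion limit of DFL with weight decay and smooth losses in $[0,1]$. Call a strongly connected network *balanced* if its mixing weights and noise powers satisfy $\theta_{ij}/\sigma_i^2=\theta_{ji}/\sigma_j^2$. On a balanced network, the long-run generalization error with $n$ samples per device is $O(1/n)$, uniformly in the loss, dimension and weight decay. We prove that on every other network its worst-case value is exactly $1$, for every $n$ and however strong the noise. The construction uses identically distributed data, two model parameters, a non-convex loss and a weight decay that depends on $n$. We also give a dimension-free information bound that grows in time only through the imbalance. For a fixed symmetric network and a fixed, sufficiently large $n$, a small relative mismatch $\rho$ of the noise powers gives a worst-case overfitting time $\Theta(\rho^{-2})$ from the data-free stationary law.

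## I. Introduction

In federated edge learning, devices train a common model by exchanging parameters over wireless links. Every exchange adds noise, and noise limits what the model can reveal about the training set. Wu, Xu, Yu and Liu [1] used this observation to derive information-theoretic generalization bounds for DFL. Their bound involves the total noise power $\sum_i\sigma_i^2$, the spectral gap, the data heterogeneity and the model dimension. It also grows with the number of communication rounds.

This leaves open whether the growth is real. Does a noisy network eventually overfit, and which property of its topology and channels decides this?

Existing results do not settle the question. Round-by-round bounds for noisy gradient methods [2], [3] accumulate with time. The time-independent bounds of [4], [5] concern one machine and depend on smoothness and dissipativity constants. Stability analyses of decentralized SGD [6], [7] and of its directed variants [8] do not treat channel noise. The closest result is that of Harel et al. [9]. They bound the error at all times for any Markov training process whose stationary law is a Gibbs measure with a controlled potential. They leave open whether a noisy network has such a law, and what happens when it does not.

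This paper answers these questions for every strongly connected network, directed or not, in the diffusion limit with bounded smooth losses and weight decay. The deciding property is detailed balance between the mixing weights and the noise powers. Its sufficiency follows from the ideas of [9] and the known stability of Gibbs measures [10]. Our main result is the converse: any violation of balance allows complete memorization of the data of all devices. With the symmetric mixing matrices of [1], the network is therefore protected against all such losses if and only if all noise powers are equal. We also find the order of the overfitting time near equal noise powers, and give a local rule that restores balance.

The mechanism is a Brownian motor [11]. Fogedby and Imparato [12] showed that two coupled particles at different temperatures can drift in periodic potentials. We show that every unbalanced network contains such a motor, that each of its devices can switch the motor on, and that this suffices to store a training set.

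## II. Theoretical Framework

### A. Problem Formulation

There are $N\ge2$ devices. Device $i$ holds a set $S_i$ of $n$ samples drawn from $\mu_i$. All $m=Nn$ samples are independent, and $S=(S_1,\dots,S_N)$. The population and empirical risks of device $i$ are $\mathcal L_{\mu_i}$ and $\mathcal L_{S_i}$.

A *network* consists of an irreducible row-stochastic matrix $\Theta=[\theta_{ij}]$, noise intensities $D_i>0$, and learning-rate multipliers $a_i>0$. In round $r$, device $i$ draws $Z_r^i$ uniformly from $S_i$ and sets

$$W^i_{r+1}=(1-\eta)W^i_r+\eta\sum_j\theta_{ij}W_r^j-\eta a_i\big[\nabla\ell(W_r^i,Z_r^i)+\alpha W_r^i\big]+\epsilon_r^i. \tag{1}$$

Here $\alpha>0$ is the weight decay, and the channel noises $\epsilon^i_r\sim\mathcal N(0,\sigma_i^2I_d)$ are independent, with $\sigma_i^2=2\eta D_i$. For symmetric $\Theta$ and $a_i=1$, this is the update of [1] with mixing matrix $(1-\eta)I+\eta\Theta$ and weight decay.

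**Assumption 1.** The loss takes values in $[0,1]$ and is $C^2$ in $w$. Uniformly in $(w,z)$, its gradient has norm at most $L$ and its Hessian is bounded.

A *problem* is a choice of $d$, $\alpha$, the distributions $\mu_i$, and such a loss. For a fixed problem and time $t$, the iterate $W_{\lfloor t/\eta\rfloor}$ converges in law as $\eta\to0$ to the solution of

$$dX^i_t=\Big[\sum_j\theta_{ij}(X_t^j-X_t^i)-a_i\big(\nabla\mathcal L_{S_i}(X^i_t)+\alpha X_t^i\big)\Big]dt+\sqrt{2D_i}\,d\omega^i_t, \tag{2}$$

where the $\omega^i$ are independent Brownian motions. This is the usual Euler–Maruyama limit, since the sampling errors form a martingale of variance $O(\eta)$. All theorems below concern (2). They carry over to (1) with an error that vanishes as $\eta\to0$ for each fixed problem and time.

**Definition 1 (Generalization error).** With $\bar X_t=\frac1N\sum_iX_t^i$,
$$\mathrm{gen}(t)=\frac1N\sum_i\mathbb E\big[\mathcal L_{\mu_i}(\bar X_t)-\mathcal L_{S_i}(\bar X_t)\big].$$

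The diffusion is nondegenerate and dissipative, hence ergodic. So the limit $\mathrm{gen}(\infty)$ exists and does not depend on the initialization.

**Definition 2 (Balance).** The network is *balanced* if $\theta_{ij}/D_i=\theta_{ji}/D_j$ for all $i,j$.

We use the notation
$$\Lambda=I-\Theta,\quad D=\mathrm{diag}(D_i),\quad A=\mathrm{diag}(a_i),\quad M=\Lambda+\alpha A,\quad \beta_i=\frac{a_i}{D_i},\quad B=\sum_i\beta_i.$$
Without the loss term, (2) has the stationary law $\gamma=\mathcal N(0,\Gamma\otimes I_d)$, where $M\Gamma+\Gamma M^T=2D$. A *warm start* draws $X_0$ from $\gamma$ independently of $S$. A *zero start* sets $X_0=0$. The *imbalance* is
$$q=\|D^{-1/2}QD^{-1/2}\|_{\rm op},\qquad Q=M\Gamma-D.$$

### B. Generalization Analysis

We state the results with proof sketches. Full proofs are in the appendix.

**Theorem 1 (Generalization bound for every network).** From a warm start,
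$$2m\,\mathrm{gen}(t)^2\le I(S;X_t)\le B+\frac{q^2L^2t}{4}\sum_ia_i\beta_i. \tag{3}$$
Moreover, $q=0$ if and only if the network is balanced. In that case,
$$\sup_t|\mathrm{gen}(t)|\le\sqrt{\frac B{2m}},\qquad |\mathrm{gen}(\infty)|\le\frac B{2m}. \tag{4}$$

*Proof sketch and Remark for Theorem 1:* The usual argument compares training with a data-free process. It gives the last term of (3) without the factor $q^2$. We compare training with a process that uses the data but preserves a Gibbs measure, so that only the imbalance is charged over time. When $q=0$, the first bound in (4) is that of [9], applied to the joint state of all devices.

**Theorem 2 (Memorization on every unbalanced network).** Fix an unbalanced network, $n\ge1$ and $\delta\in(0,1)$. There are a problem and a finite time $t_0$ such that, from a warm start or a zero start,
$$\mathrm{gen}(t)\ge1-\delta\qquad\text{for all }t\in[t_0,\infty].$$
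In this problem $\mu_1=\dots=\mu_N$, and the gradient and Hessian of the loss have norm at most $\delta$. One can arrange either of the following:

- (a) $d=2$.
- (b) If $n\ge2$, then $d=O(n^3)$ and $t_0=O(n^{20})$, with constants depending only on the network and $\delta$.

*Proof sketch and Remark for Theorem 2:* Small periodic terms in the loss exert forces of mean zero. On an unbalanced network they nevertheless give the average model a steady velocity. Weight decay stops this motion near a position $\tau_S/\alpha$, with fluctuations of order only $\alpha^{-1/2}$. We show that $\tau_S$ depends on the data of every device, and choose the periodic terms so that it identifies the training set.

Theorems 1 and 2 together give the dichotomy
$$\sup_{\text{problems}}\mathrm{gen}(\infty)\ \begin{cases}\le B/(2Nn)&\text{if the network is balanced,}\\[2pt] =1&\text{otherwise.}\end{cases}$$
In particular, more noise can hurt. Take a symmetric $\Theta$ with equal noise powers, and raise the noise of one device by any amount. For a suitable problem, this raises the long-run error from $O(1/n)$ to nearly $1$. A network that uses a one-way link is unbalanced for all noise powers and learning rates.

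The last theorem shows that the power $q^2$ in (3) cannot be improved.

**Theorem 3 (Overfitting time near balance).** Let $\Theta$ be symmetric and $a_i=1$. Let $D_i=(1+\rho\nu_i)/\beta$, where $\sum_i\nu_i=0$, $\sum_i\nu_i^2=1$ and $0<|\rho|\le1/2$. Suppose that $n\ge8\beta$. Let $t_*$ be the infimum of the times at which some problem with $L\le1$ has $\mathrm{gen}(t)\ge1/2$ from a warm start. Then
$$t_*\ge\frac{n}{8\beta\rho^2}.$$
For all sufficiently small $|\rho|$, also $t_*\le C/\rho^2$, where $C=C(\Theta,\nu,\beta,n)$.

*Proof sketch and Remark for Theorem 3:* For symmetric $\Theta$ one has $q\le2|\rho|$, whatever the spectral gap. Conversely, the motor has velocity of order $\rho$, so it outruns diffusion after time of order $\rho^{-2}$. The two bounds match in $\rho$. We do not claim that they match in $n$.

## III. Method

Balance can be restored without adding noise. Start from any irreducible symmetric stochastic matrix $[\theta^0_{ij}]$ and a parameter $\beta>0$. Set
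$$\theta_{ij}=\theta_{ij}^0\min\Big\{1,\frac{\sigma_i^2}{\sigma_j^2}\Big\}\ \ (j\ne i),\qquad \theta_{ii}=1-\sum_{j\neq i}\theta_{ij},\qquad a_i=\beta D_i. \tag{5}$$
The weights follow the Metropolis rule, and each device needs only its own noise power and those of its neighbors.

The ratio $\theta_{ij}/\sigma_i^2=\theta_{ij}^0/\max\{\sigma_i^2,\sigma_j^2\}$ is symmetric, so the network is balanced. The learning rates make every $\beta_i$ equal to $\beta$. The stationary law is then proportional to $\exp(-\beta\sum_i\mathcal L_{S_i}(x^i))\,\gamma(dx)$, which weights all local risks equally. By Theorem 1, the error is at most $\sqrt{\beta/(2n)}$ at all times from a warm start, and at most $\beta/(2n)$ in the long run from any start.

A directed graph therefore supports a balanced network exactly when its two-way links connect all devices. Rule (5) on those links proves sufficiency. Necessity holds because balance forces zero weight on every one-way link.

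## IV. Conclusion

In the diffusion limit with bounded smooth losses and weight decay, channel noise gives a problem-independent long-run guarantee exactly when the mixing weights are in detailed balance with it. Otherwise the worst-case error is $1$, even without data heterogeneity. The lower bounds use specially built non-convex losses and a weight decay that depends on $n$. The size of the effect for losses used in practice, and the optimal dependence of the overfitting time on $n$, remain open.

## Appendix

### A. Proof of Theorem 1

The Lyapunov equation gives $Q+Q^T=0$ and $M=(D+Q)\Gamma^{-1}$. Its solution is unique, so $Q=0$ holds exactly when $M^{-1}D$ is symmetric. This is equivalent to the symmetry of $\Lambda D$, which is balance.

Fix $S$ and put
$$V(x)=\sum_i\beta_i\mathcal L_{S_i}(x^i)\in[0,B],\qquad U(x)=\tfrac12\langle x,\Gamma^{-1}x\rangle+V(x).$$
Matrices act on the device index. The drift of (2) is
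$$-Mx-D\nabla V=-(D+Q)\nabla U+Q\nabla V.$$

Let $\tilde X$ have drift $-(D+Q)\nabla U$, the same diffusion matrix, and initial law $\gamma$. Since $Q$ is antisymmetric, $\mathrm{div}(Q\nabla e^{-U})=0$. Hence $\tilde X$ preserves the measure $e^{-V}\gamma$, as in the standard construction of [13]. From $\gamma\le e^{B}e^{-V}\gamma$ we obtain
$$\mathrm{Law}(\tilde X_t)\le e^Be^{-V}\gamma\le e^B\gamma. \tag{6}$$

The two drifts differ by the bounded field $Q\nabla V$. Girsanov's theorem and data processing give
$$\mathrm{KL}(X_t\|\tilde X_t)\le\frac t4\sup|D^{-1/2}Q\nabla V|^2\le\frac{q^2L^2t}4\sum_iD_i\beta_i^2.$$
By (6), $\mathrm{KL}(X_t\|\gamma)$ exceeds this by at most $B$. Since $D_i\beta_i=a_i$ and $\gamma$ does not depend on $S$, the second inequality of (3) follows. The first is the bound of [10], because an average of $m$ independent losses in $[0,1]$ is $1/(2\sqrt m)$-sub-Gaussian.

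If $Q=0$, the stationary law of (2) is proportional to $e^{-V}\gamma$. Replacing one sample of device $i$ changes $V$ by a function $\Delta$ with $|\Delta|\le\beta_i/n$. Along the potentials $V+s\Delta$, the mean of any $g\in[0,1]$ has derivative $-\mathrm{Cov}(g,\Delta)$, of size at most $\beta_i/(2n)$. Replace each sample in turn by an independent copy and average. This gives $|\mathrm{gen}(\infty)|\le B/(2m)$. ∎

### B. Proof of Theorem 2

Let $p$ be the stationary distribution of $\Theta$ and let $R(t)=e^{-t\Lambda}$. Then $R(t)-\mathbf 1p^T=O(e^{-c_0t})$ for some $c_0>0$. For $x\in\mathbb R^{N\times2}$ with rows $x^l$, write $p\cdot x=\sum_lp_lx^l$ and $y^l=x^l-p\cdot x$.

The generator of noisy gossip alone is $\mathsf L_0=-\langle\Lambda x,\nabla\rangle+\sum_lD_l\Delta_l$. With $\imath=\sqrt{-1}$, its semigroup acts on the waves $\phi_\xi(x)=e^{\imath\langle\xi,x\rangle}$ by
$$P_t\phi_\xi=e^{-E_t(\xi)}\phi_{\xi_t},\qquad \xi_t=R(t)^T\xi,\qquad E_t(\xi)=\int_0^t\sum_lD_l|\xi_s^l|^2\,ds.$$
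We use the same notation for a single column $\xi\in\mathbb R^N$. The *total frequency* $\mathbf 1^T\xi_t$ does not change with $t$.

Fix $\kappa,k>0$, to be chosen in Lemma 4. Let $\mathcal A$ consist of the functions $h=\int\phi_\xi\,\hat h(d\xi)$, where $\hat h$ is a finite complex measure on $\{\xi:\mathbf 1^T\xi\in\kappa\mathbb Z\times k\mathbb Z\}$. With the total variation of $\hat h$ as its norm, $\mathcal A$ is a Banach algebra, and $\sup|h|\le\|h\|$. Define two linear maps on $\mathcal A$ by
$$\langle\phi_\xi\rangle=e^{-E_\infty(\xi)},\qquad \mathcal K\phi_\xi=\int_0^\infty \imath\,\xi_t\,e^{-E_t(\xi)}\phi_{\xi_t}\,dt.$$
Note that $\langle\phi_\xi\rangle=0$ when $\mathbf 1^T\xi\ne0$. Unless stated otherwise, constants depend only on the network, $\kappa$ and $k$.

The first lemma constructs a corrector, in the sense of homogenization theory [14].

**Lemma 1 (Velocity).** The map $\mathcal K:\mathcal A\to\mathcal A^{N\times2}$ is bounded. Let $F\in\mathcal A^{N\times 2}$ be a real trigonometric polynomial field of sufficiently small norm. Then there is a smooth $H:\mathbb R^{N\times2}\to\mathbb R^2$ with
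$$(\mathsf L_0-F\cdot\nabla)H=v(F),\qquad |H-p\cdot x|\le C(1+|y|),\qquad|\nabla(H-p\cdot x)|\le C\|F\|.$$
The constant $v(F)\in\mathbb R^2$ is given componentwise by
$$v(F)=-\sum_{r\ge0}\big\langle(-F\cdot\mathcal K)^r(p\cdot F)\big\rangle. \tag{7}$$

*Proof.* If $\mathbf 1^T\xi\ne0$, then $|\xi_t|\ge|\mathbf 1^T\xi|/\sqrt N$. Therefore
$$\int_0^\infty|\xi_t|e^{-E_t}dt\le\frac{C_0}{|\mathbf 1^T\xi|}\int_0^\infty E_t'e^{-E_t}dt\le\frac{C_0}{|\mathbf 1^T\xi|}, \tag{8}$$
where $C_0$ depends only on the network. Also $\int_0^\infty e^{-E_t}dt\le C$.

If $\mathbf 1^T\xi=0$, then $|\xi_t|\le Ce^{-c_0(t-s)}|\xi_s|$ for $s\le t$. Averaging over $s\in[0,1]$ gives $|\xi_t|\le Ce^{-c_0t}E_1^{1/2}$ for $t\ge1$. Using this together with $e^{-E_t}\le e^{-E_1}$, and Cauchy–Schwarz on $[0,1]$, we get
$$\int_0^\infty|\xi_t|e^{-E_t}dt\le C,\qquad\int_0^\infty(e^{-E_t}-e^{-E_\infty})\,dt=\int_0^\infty tE_t'e^{-E_t}dt\le C.$$
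In this case also $|\phi_{\xi_t}(x)-1|\le|\xi_t||y|$.

Thus $\mathcal K$ is bounded. Moreover, $\Psi h=\int_0^\infty(P_th-\langle h\rangle)\,dt$ satisfies
$$|\Psi h|\le C\|h\|(1+|y|),\qquad\nabla\Psi h=\mathcal Kh,\qquad\mathsf L_0\Psi h=\langle h\rangle-h,$$
the last in the sense of distributions.

For small $F$, the Neumann series solves $h=-p\cdot F-F\cdot\mathcal Kh$, with $h$ real and $\|h\|\le C\|F\|$. Put $H=p\cdot x+\Psi h$. Since $p^T\Lambda=0$, we obtain $(\mathsf L_0-F\cdot\nabla)H=\langle h\rangle$, which is (7). Elliptic regularity makes $H$ smooth. ∎

For $\tau\in\mathbb R^2$, let $a\tau$ be the constant field with rows $a_l\tau$. By (7), $v$ is analytic and
$$\partial_\tau v(F+a\tau)=-(p\cdot a)I+O(\|F\|+|\tau|).$$
The implicit function theorem gives a unique small $\tau(F)$ with $v(F+a\tau(F))=0$. It is analytic in $F$, and $c|v(F)|\le|\tau(F)|\le C|v(F)|$.

**Lemma 2 (Resting position).** Let $F$ be as in Lemma 1 and sufficiently small, and let $\tau=\tau(F)$. Suppose that
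$$dx_t=[-\Lambda x_t-F(x_t)-\alpha Ax_t+b_t]\,dt+\sqrt{2D}\,d\omega_t,$$
where $0<\alpha\le1$ and $b_t$ is adapted with $|b_t|\le b\le1$. Then, from a warm start or a zero start,
$$\mathbb E|\alpha\bar x_t-\tau|^2\le C\big(\alpha+b^2+|\tau|^2e^{-c\alpha t}\big). \tag{9}$$

*Proof.* Stationarity of $p$ gives
$$\sum_lp_l\langle x^l,(\Lambda x)^l\rangle=\tfrac12\sum_{l,j}p_l\theta_{lj}|x^l-x^j|^2\ge0.$$
Apply Itô's formula to $\sum_lp_l|x^l|^2$. For the data-free stationary process, this gives $\mathbb E|x_0|^2\le C/\alpha$. For the process in the lemma, it then gives $\alpha^2\mathbb E|x_t|^2\le C$. So $y_t$ solves an exponentially stable linear equation whose forcing is bounded in $L^2$. Hence $\alpha\,\mathbb E|y_t|^2\le C$.

Let $H$ be the function of Lemma 1 for the field $F+a\tau$, and put $Y=H(x)-\tau/\alpha$. Since $v(F+a\tau)=0$, the drift of $Y$ is $(a\tau-\alpha Ax+b_t)\cdot\nabla H$. We have $\tau-\alpha x^l=-\alpha Y+O(\alpha(1+|y|))$, so this drift equals
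$$-\alpha\big[(p\cdot a)I+O(\|F\|)\big]Y+O\big(\alpha(1+|y|)+b\big).$$
Because $\nabla H$ is bounded, Itô's formula and Young's inequality give
$$\frac d{dt}\mathbb E|Y|^2\le-c\alpha\,\mathbb E|Y|^2+C(1+b^2/\alpha).$$
Finally, $\alpha^2\mathbb E|Y_0|^2\le C(\alpha+|\tau|^2)$ and $|\bar x-H|\le C(1+|y|)$. Grönwall's inequality yields (9). ∎

The next lemma is where imbalance enters. With $e_l$ the standard basis of $\mathbb R^N$, define
$$\Phi_{lj}(k)=p_l\int_0^\infty R_{lj}(t)\exp\Big(-k^2\big[E_t(e_l)+E_\infty(R(t)^Te_l-e_j)\big]\Big)dt.$$

**Lemma 3 (Long waves detect every imbalance).** Put
$$G=\int_0^\infty(R(t)-\mathbf 1p^T)\,dt,\qquad\bar D=p^TDp,\qquad u=\frac{2GDp}{\bar D}.$$
As $k\to0$,
$$\Phi_{lj}(k)-\Phi_{jl}(k)\ \to\ \Omega_{lj}:=p_lG_{lj}-p_jG_{jl}-p_lp_j(u_l-u_j). \tag{10}$$
If $\Omega=0$, the network is balanced.

*Proof.* Let $\zeta_l=E_\infty(e_l-p)$. Since $R(t)^Te_l=p+R(t)^T(e_l-p)$, the bracket in $\Phi_{lj}$ equals
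$$\bar Dt+\bar Du_l+\zeta_l+\zeta_j+O(e^{-c_0t}).$$
Splitting $R_{lj}=p_j+(R_{lj}-p_j)$ gives
$$\Phi_{lj}(k)=\frac{p_lp_j}{k^2\bar D}-p_lp_j\Big(u_l+\frac{\zeta_l+\zeta_j}{\bar D}\Big)+p_lG_{lj}+o(1).$$
This proves (10).

Suppose that $\Omega=0$. Since $G\mathbf 1=0$ and $p^TG=0$, row $l$ of $\Omega$ sums to $-p_lu_l$. Hence $u=0$. Applying $\Lambda G=I-\mathbf 1p^T$ to $Dp$ gives $Dp=\bar D\mathbf 1$, that is, $p_l=\bar D/D_l$.

Now (10) says that $G$ is self-adjoint in $\ell^2(p)$. So is $\Lambda=(G+\mathbf 1p^T)^{-1}-\mathbf 1p^T$. Therefore $p_l\theta_{lj}=p_j\theta_{jl}$, which is balance. ∎

Lemma 3 provides one pair of devices that can drive a motor. To let every device control it, we use three potentials on $\mathbb R^2$:
$$\psi_1(w)=\sin(\kappa w_1+kw_2),\qquad\psi_2(w)=\cos(kw_2),\qquad\psi_3(w)=\cos(\kappa w_1).$$
*Placing* a potential $f$ on device $l$ means adding $\nabla f(x^l)$ to row $l$ of $F$.

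**Lemma 4 (Every device can switch the motor on).** On an unbalanced network there are devices $j\ne l$ and numbers $\kappa,k>0$ such that the following hold for all sufficiently small amplitudes.

1. If all placed potentials are linear combinations of the same two of $\psi_1,\psi_2,\psi_3$, then $\tau(F)=0$.
2. For any device $i$, placing $\varepsilon_1\psi_1$ on $j$, $\varepsilon_2\psi_2$ on $l$ and $\varepsilon_3\psi_3$ on $i$ gives $|\tau(F)|\ge c|\varepsilon_1\varepsilon_2\varepsilon_3|$.

*Proof.* A common translation of all rows commutes with $\mathcal K$ and preserves $\langle\cdot\rangle$, so it preserves $v$. Any two of the three potentials become even after such a translation, and then $F$ is odd. The map $\mathcal K$ takes odd functions to even ones, and $\langle\cdot\rangle$ vanishes on odd functions. So every term of (7) is zero. This proves part 1.

For part 2, Lemma 3 gives $j,l,k$ with $\Phi_{jl}(k)\ne\Phi_{lj}(k)$. By part 1 and analyticity, $v$ is divisible by $\varepsilon_1\varepsilon_2\varepsilon_3$. To compute the leading coefficient of its second component $v_2$, put
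$$g_1=e^{\imath(\kappa x^j_1+kx^j_2)},\qquad g_2=e^{-\imath kx^l_2},\qquad g_3=e^{-\imath\kappa x^i_1},\qquad \partial=\sum_rp_r\frac{\partial}{\partial x_2^r}.$$
Only products of total frequency zero contribute to (7). These use $g_1,g_2,g_3$ or their three conjugates. Hence
$$v_2=\varepsilon_1\varepsilon_2\varepsilon_3\Big(-\tfrac14\,\mathrm{Im}\,J+O(|\varepsilon|)\Big),\qquad J=\sum_{\pi}\Big\langle\nabla g_{\pi(3)}\cdot\mathcal K\big(\nabla g_{\pi(2)}\cdot\mathcal K\,\partial g_{\pi(1)}\big)\Big\rangle, \tag{11}$$
where $\pi$ ranges over the permutations of $\{1,2,3\}$.

Let $\kappa\to0$ with $k$ fixed. The terms with $\pi(1)=3$ vanish, since $\partial g_3=0$. The terms with $\pi(2)=3$ are $O(\kappa)$ by (8): both copies of $\mathcal K$ act on total frequencies of size at least $k$, and $\|\nabla g_3\|=\kappa$.

The two remaining terms sum to $\langle\nabla g_3\cdot\mathcal Kh_\kappa\rangle$, where
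$$h_\kappa=\nabla g_2\cdot\mathcal K\partial g_1+\nabla g_1\cdot\mathcal K\partial g_2.$$
The norm of $h_\kappa$ stays bounded. Its waves have columns $\xi=(\kappa\zeta,\xi')$, with $\zeta$ a probability vector and $\mathbf 1^T\xi'=0$. For such a wave,
$$\langle\nabla g_3\cdot\mathcal K\phi_\xi\rangle=e^{-E_\infty(\xi')}\,\kappa^2\int_0^\infty(\zeta_t)_i\,e^{-\kappa^2[E_t(\zeta)+E_\infty(\zeta_t-e_i)]}dt\ \to\ \frac{p_i}{\bar D}\,e^{-E_\infty(\xi')}.$$
The convergence is uniform, because $(\zeta_t)_i=p_i+O(e^{-c_0t})$ and the bracket is $\bar Dt+O(1)$. By dominated convergence in the time integral defining $h_\kappa$,
$$J\ \to\ \frac{p_i}{\bar D}\langle h_0\rangle=\imath k^3\frac{p_i}{\bar D}\big(\Phi_{jl}(k)-\Phi_{lj}(k)\big). \tag{12}$$
So one small $\kappa$ makes $\mathrm{Im}\,J\ne0$ for every $i$. Part 2 follows from $|\tau|\ge c|v|$. ∎

**Proof of Theorem 2(a).** Put $\delta'=\delta/100$. Let every $\mu_i$ be uniform on $\{1,\dots,K\}$, with $K\ge m^2/\delta'$. Let $\mathcal S$ be the set of datasets whose $m$ labels are distinct. Then $\Pr(S\notin\mathcal S)\le\delta'$.

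Assign to each label $z$ a small potential $f_z\in\mathrm{span}(\psi_1,\psi_2,\psi_3)$. A dataset $S$ places $\frac{a_i}n\sum_{z\in S_i}f_z$ on device $i$. Write $\tau_S$ for the resulting value of $\tau$. It is analytic in $(f_z)$ on a ball about the origin.

Suppose that $S,S'\in\mathcal S$ have different label sets, and take a label $z$ of $S$ that is absent from $S'$. Then $\tau_{S'}$ does not depend on $f_z$. By Lemma 4, $\tau_S$ does. Indeed, give $\varepsilon_1\psi_1$ and $\varepsilon_2\psi_2$ to labels held by $j$ and $l$ in $S$. Adding $\varepsilon_3\psi_3$ to $f_z$ then changes $\tau_S$ from zero to a nonzero value.

So $\tau_S-\tau_{S'}$ is a nonzero analytic function, and its zero set has measure zero. There are finitely many pairs. We can therefore fix arbitrarily small $(f_z)$ for which $\tau_S$ determines the label set of every $S\in\mathcal S$.

Choose smooth compactly supported functions $\chi_z:\mathbb R^2\to[0,1]$ such that, for every $S\in\mathcal S$, $\chi_z$ equals $\mathbf 1\{z\in S\}$ near $\tau_S$. Define
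$$\ell(w,z)=\delta'+f_z(w)+(1-2\delta')\big(1-\chi_z(\alpha w)\big). \tag{13}$$
With $|f_z|\le\delta'$, this loss lies in $[0,1]$. Its gradient and Hessian have norm at most $\delta$ when the $f_z$ and $\alpha$ are small.

Given $S$, Lemma 2 applies with $b=O(\alpha)$. Take $\alpha$ small and then $t_0$ large. For every $S\in\mathcal S$ and $t\ge t_0$, the point $\alpha\bar X_t$ lies in the chosen neighborhood of $\tau_S$ with probability at least $1-\delta'$. On this event the empirical risk is at most $2\delta'$, and the population risk is at least $(1-2\delta')(1-m/K)$. Otherwise their difference is at least $-1$. Hence $\mathrm{gen}(t)\ge1-\delta$. ∎

**Proof of Theorem 2(b).** Constants may now also depend on $\delta$. Use uniform labels with $K=\lceil 3m/\delta'\rceil$. Give the model one block $w_{z_1z_2z_3}\in\mathbb R^2$ for each ordered triple of distinct labels, so that $d\le2K^3$.

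Let $f_z$ be the sum of $\varepsilon\psi_r(w_{z_1z_2z_3})$ over all triples and positions $r$ with $z_r=z$. Take $\varepsilon=c/K^2$, with $c$ small enough that $|f_z|\le\delta'$ and Lemmas 2 and 4 apply. Define
$$\ell(w,z)=\delta'+f_z(w)+\frac{1-2\delta'}{1+\varrho^{-2}\sum_{z_1,z_2}|w_{z_1z_2z}|^2},\qquad\varrho=\frac{C_1K}{\sqrt\alpha}.$$
The derivative bounds hold for small $c$ and large $C_1$. Each block satisfies Lemma 2 with $b\le C/\varrho\le\sqrt\alpha$.

If $z$ is absent from $S$, every block $w_{z_1z_2z}$ has $\tau=0$ by Lemma 4. By (9), the squared norms of these blocks in $\bar X_t$ have expected sum at most $CK^2/\alpha$. For large $C_1$, the expected loss at $z$ is thus at least $1-3\delta'$.

Now consider a training sample $z$ on any device. Since $n\ge2$, there are two other samples $z_1$ and $z_2$ on devices $j$ and $l$. With probability at least $1-\delta'$, each of these three labels occurs only once in $S$. Lemma 4 then shows that the block $w_{z_1z_2z}$ has $|\tau|\ge\tau_*:=c'(\varepsilon/n)^3$.

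Set $\alpha=c_1\tau_*^2/K^2$ and $t_0=C_2/\alpha$, with $c_1$ small and $C_2$ large. By (9), for $t\ge t_0$ this block of $\bar X_t$ has norm at least
$$\frac{\tau_*}{2\alpha}=\frac{\varrho}{2C_1\sqrt{c_1}}$$
with probability at least $1-\delta'$. For small $c_1$, the expected training loss is therefore at most $5\delta'$.

It follows that $\mathrm{gen}(t)\ge1-\delta$. Finally, $K=\Theta(n)$ and $\tau_*=\Theta(n^{-9})$, so $t_0=O(n^{20})$. ∎

### C. Proof of Theorem 3

*Lower bound on $t_*$.* Here $M$ is symmetric, with eigenvalues $\lambda_r>0$. In an orthonormal eigenbasis of $M$, the Lyapunov equation gives
$$Q_{rs}=D_{rs}\,\frac{\lambda_r-\lambda_s}{\lambda_r+\lambda_s}.$$
The scalar part of $D$ contributes nothing, so $\|Q\|_F\le|\rho|/\beta$. Since $\beta_i\le2\beta$, we get $q\le2|\rho|$ and $B\le2N\beta\le m/4$. If $\mathrm{gen}(t)\ge1/2$, then (3) gives
$$\frac m2\le\frac m4+2N\beta\rho^2t.$$
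Hence $t\ge n/(8\beta\rho^2)$.

*Upper bound on $t_*$.* First, at $\rho=0$ every placement of small periodic potentials has $\tau=0$. Indeed, the network is then balanced, so the argument for (6) bounds the law of $x_t$ by a multiple of $\gamma$ that does not depend on $\alpha$ or $t$. This gives $\mathbb E|\alpha\bar x_t|^2\le C\alpha$. Comparing with (9), and letting $t\to\infty$ and then $\alpha\to0$, forces $\tau=0$.

Next, allow complex $\rho$ with $|\rho|\le1/2$. The bound on $\mathcal K$ and the limits (10) and (12) use only $\mathrm{Re}\,D_i\ge c$ and $|D_i|\le C$. They therefore hold uniformly on this disc. In particular, (7) is analytic jointly in $\rho$ and the amplitudes, and $J$ is analytic in $\rho$.

For this family, $p=\mathbf 1/N$, $G$ is symmetric and $\bar D=1/(N\beta)$. Thus
$$\Omega_{jl}=-\frac{2\rho}{N^2}\big[(G\nu)_j-(G\nu)_l\big].$$
The vector $G\nu$ is not constant, because $\Lambda G\nu=\nu\neq0$. Choose $j,l$ for which the bracket is nonzero. By uniform convergence and Cauchy's estimate, we can fix $k$ and then $\kappa$ so that $\mathrm{Im}\,\partial_\rho J|_{\rho=0}\ne0$ for every device $i$.

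Let $\tau'=\partial_\rho\tau|_{\rho=0}$. Implicit differentiation gives $\tau'=-(\partial_\tau v)^{-1}\partial_\rho v$. By (11), both parts of Lemma 4 therefore hold for $\tau'$. The argument for Theorem 2(a) now gives small potentials $(f_z)$, independent of $\rho$, for which $\tau_S'$ determines the label set of every $S\in\mathcal S$. Moreover, $\tau_S=\rho\tau_S'+O(\rho^2)$.

Build the functions $\chi_z$ around the points $\tau'_S$. Use the loss (13) with $\delta=1/2$ and with $\chi_z(\alpha w/\rho)$ in place of $\chi_z(\alpha w)$. Set $\alpha=c_1\rho^2$. Then $b=O(c_1|\rho|)$, and the loss is $1$-Lipschitz for small $|\rho|$. The constants in (9) are uniform in $\rho$, so
$$\mathbb E\Big|\frac{\alpha\bar X_t}\rho-\tau_S'\Big|^2\le C\big(c_1+c_1^2+e^{-c\alpha t}+\rho^2\big).$$
Take $c_1$ small and $t=C_2/\alpha$ with $C_2$ large. As in the proof of Theorem 2(a), $\mathrm{gen}(t)\ge1/2$ for all sufficiently small $|\rho|$. Hence $t_*\le C_2/(c_1\rho^2)$. ∎
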